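\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sphere}{\mathbb{S}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\ESS}{\operatorname{ESS}_k^{(n)}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dH}{\mathsf{d}}

\begin{document}

\title{Sharp ceilings for the kernel effective sample size\\ of absolutely regular samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Negative dependence can make the kernel effective sample size of a stationary sampler larger than the run length $n$. We determine how much larger it can be when the sampler is absolutely regular, with no Markov property and no mixing rate assumed. For a Sobolev kernel of order $s$ on a compact $d$-dimensional manifold, the effective sample size is $o\{n(\log n)^{2s/d-1}\}$. For the Schoenberg kernel with geometric coefficients on $\Sphere^d$, it is at most $n\exp[o\{(\log n)^{1/(d+2)}\}]$. For any bounded characteristic kernel and any nonatomic target, it is at most $n\exp\{o(\sqrt{\log n})\}$. We construct samplers with the exact target marginal which show that none of these bounds can be improved. Thus a mixing sampler can beat independent sampling by an unbounded factor, but never by a power of $n$. The ceilings follow from a variance lower bound for non-Gaussian sequences, proved by combining an entropy decrement with a comparison of successive time scales.
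\end{abstract}

\section{Introduction}

\citet{you} introduced an intrinsic effective sample size (ESS) for manifold-valued Monte Carlo output. Given a kernel $k$, the quantity $\ESS$ counts how many independent draws would match the mean squared maximum mean discrepancy of a stationary run of length $n$. That paper notes that the count can exceed $n$. Its Theorem~2 also allows a degenerate case in which $\ESS/n\to\infty$, but gives neither an example of this case nor a bound on the growth. The possible range is wide. On the sphere $\Sphere^d$, equal-weight designs achieve squared error of order $n^{-2s/d}$ for a Sobolev kernel of order $s$ \citep{brauchart}, which corresponds to an ESS of order $n^{2s/d}$.

This paper determines how much of that gain is available to a sampler that forgets its past. We use the dependence condition adopted by \citet{you}, absolute regularity, but drop the summability of its coefficients. For Sobolev kernels the answer is
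\[
\ESS=o\{n(\log n)^{2s/d-1}\}.
\]
For the kernel $k_\rho(x,y)=(1-2\rho x^Ty+\rho^2)^{-1/2}$ on $\Sphere^2$, used in the experiments of that paper, the answer is
\[
\ESS\le n\exp[o\{(\log n)^{1/4}\}].
\]
Both statements are exact: the little-$o$ terms can vanish as slowly as one wishes.

Both rates reflect one trade-off. Dividing the long-run variance in the $i$th principal direction by $e^{x_i}$, by time $n$, can be done at a cost of order $\sum_ix_i^2/\log n$ in mutual information between past and future. Our construction therefore works with the budget
\[
\sum_i x_i^2=o(\log n).
\]
The main work is a converse valid for every absolutely regular process. It says that the total variance of $D$ localized features cannot be divided by more than a constant times $\exp\{o(1)\sqrt{\log n/D}\}$.

The scale $\sqrt{\log n}$ comes from Gaussian theory. By the Ibragimov--Solev theorem, a stationary Gaussian sequence is absolutely regular exactly when its spectral density is $|P|^2e^u$, with $P$ a polynomial and $\sum_{l\ge1} l|\hat u_l|^2<\infty$ \citep[Ch.~IV]{ir}. This forces $\sum_{l=1}^n|\hat u_l|=o(\sqrt{\log n})$. Our construction is driven by such sequences. For non-Gaussian sequences, absolute regularity does not control correlations between long sums, so the spectral argument is unavailable.

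The closest non-Gaussian results known to us are of three kinds. \citet{ibragimov} and \citet{bradley81} obtain nearly linear or linear growth of variances, assuming that the variances diverge and that such correlations decay. \citet{bradley94} gives a dichotomy between tightness and dissipation of sums under strong mixing. For ergodic Markov chains, \citet{brz} characterize the central limit theorem, including the zero-variance case, through the Poisson equation. Recent kernel-specific work bounds the discrepancy of a chain from above \citep{kachaiev}. We know of no earlier lower bound of the Gaussian order under absolute regularity alone, or of one that improves with the number of features.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:population} states the variance bound and the construction on a general state space. Section~\ref{sec:kernels} derives the sharp ceilings, and Section~\ref{sec:discussion} discusses their scope. Proofs are deferred to the appendices.

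\section{Kernel ESS under absolute regularity}
\label{sec:setting}

Geometry plays no role until Section~\ref{sec:kernels}. Let $\Pi$ be a probability law on a space $M$, and let $k$ be a positive-definite kernel with reproducing-kernel Hilbert space $\Hk$. Put
\[
\phi(x)=k(x,\cdot)-\int k(y,\cdot)\,\Pi(dy),\qquad
\Sigma=\int\phi\otimes\phi\,d\Pi,\qquad \gamma_0=\tr\Sigma .
\]
The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$. The following condition is in force throughout.

\begin{assumption}[Regularity]
The space $M$ is standard Borel, $k$ is bounded and measurable, $\Hk$ is separable, and $\gamma_0>0$.
\end{assumption}

For a strictly stationary process $\{X_t\}_{t\in\mathbb Z}$ with marginal $\Pi$, the risk and the kernel ESS of \citet{you} are
\[
R_n=\E\Big\|\frac1n\sum_{t=1}^n\phi(X_t)\Big\|_{\Hk}^2,\qquad \ESS=\frac{\gamma_0}{R_n}.
\]
Let $\beta(m)$ be the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge m}$ and the product of their laws.

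\begin{definition}[Absolutely regular sampler]
An absolutely regular sampler for $\Pi$ is a strictly stationary process with marginal $\Pi$ and $\beta(m)\to0$.
\end{definition}

This class contains all stationary aperiodic Harris chains, reversible or not, and all functions of them \citep{bradley05}. It therefore covers lifted and auxiliary-variable samplers of that type, as well as processes with unbounded memory.

\section{Population bounds}
\label{sec:population}

This section gives two complementary results. The first limits the variance reduction that any sampler can achieve. The second builds samplers that achieve a prescribed reduction.

\subsection{A variance floor}

No lower bound can hold for every individual function, since its partial sums may telescope. We work with families of features that are nonnegatively aligned and spread over many directions.

\begin{definition}[Spread feature map]
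A measurable map $f:M\to\R^q$ is $D$-spread if
\[
|f(x)|=1,\qquad f(x)^Tf(y)\ge0\quad(x,y\in M),\qquad \int ff^T\,d\Pi\preceq D^{-1}I .
\]
\end{definition}

The basic example is the vector of indicators of a partition into $D$ sets of equal probability.

\begin{theorem}[Variance floor]
\label{thm:floor}
For every absolutely regular sampler there are positive constants $c,D_0,n_0$ and a sequence $\varepsilon_n\to0$ with the following property. Let $f$ be $D$-spread with $D\ge D_0$, and let $\tilde f$ satisfy $\int|\tilde f-f|^2d\Pi\le1/D_0$. Then, for all $n\ge n_0$,
\begin{equation}
\label{eq:floor}
\E\Big|\sum_{t=1}^n\Big\{\tilde f(X_t)-\int\tilde f\,d\Pi\Big\}\Big|^2
\ge c\,n\exp\Big(-\varepsilon_n\sqrt{\frac{\log n}{D}}\Big).
\end{equation}
\end{theorem}

The bound is uniform in the features, so $D$ may grow with $n$. It passes directly to the kernel risk.

\begin{corollary}[Risk floor]
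\label{cor:risk}
Suppose also that, after a constant vector is subtracted from $\tilde f$, we have $\|a^T\tilde f\|_{\Hk}^2\le B|a|^2$ for all $a\in\R^q$. Then, for $n\ge n_0$,
\[
nR_n\ge cB^{-1}\exp\big(-\varepsilon_n\sqrt{\log n/D}\big).
\]
\end{corollary}

The proof of Theorem~\ref{thm:floor} has three parts. Absolute regularity first provides a weight marking the times at which past and future nearly decouple. An entropy argument then shows that this weight is local and evenly distributed at each dyadic scale, with errors that are summable over scales whatever the mixing rate. Finally, we compare sums between marked times at successive scales. Too small a variance at time $n$ would confine the sums over a fixed short window near a subspace of low dimension, which a spread feature map does not allow.

\subsection{Samplers with superlinear ESS}

The next theorem realizes the budget described in the introduction.

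\begin{theorem}[Construction]
\label{thm:construction}
For large $n$, let $1\le D_n\le\log n$, and let $x_{n,i}\ge0$ vanish for $i>D_n$ and satisfy $\sum_ix_{n,i}^2=o(\log n)$. Put
\[
v_n=\sum_{i\ge1}\lambda_ie^{-x_{n,i}}+n^{-1/50}.
\]
For every sequence $\omega_n\to\infty$, there are an absolutely regular sampler for $\Pi$ and integers $n_1<n_2<\cdots$ such that
\[
nR_n\le\omega_{n_j}v_{n_j}\qquad\text{for all $j$ and all $n\ge n_j$}.
\]
Moreover, $\beta(1)$ can be made smaller than any given positive number.
\end{theorem}

By the last statement, the entire past can be almost independent of the entire future, even with no gap between them.

\section{Sharp ceilings for kernels on manifolds}
\label{sec:kernels}

The two general results meet once the number of features is matched to the smoothness of the kernel. In this section, $a_n$ denotes an arbitrary positive sequence tending to zero.

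\subsection{Sobolev kernels on compact manifolds}

For kernels of finite smoothness, the relevant number of features is just below $\log n$.

\begin{theorem}[Sobolev ceiling]
\label{thm:sobolev}
Let $M$ be a compact $d$-dimensional Riemannian manifold without boundary, and let $\Pi$ have a bounded density. Suppose $\Hk=H^s(M)$ with equivalent norms, where $s>d/2$.
\begin{enumerate}
\item[(i)] Every absolutely regular sampler has $\ESS=o\{n(\log n)^{2s/d-1}\}$.
\item[(ii)] For every $a_n\to0$, some absolutely regular sampler has $\ESS/n\to\infty$ and
\[
\ESS\ge a_n\,n(\log n)^{2s/d-1}\quad\text{for infinitely many $n$}.
\]
\end{enumerate}
\end{theorem}

Optimal quadrature improves on independent sampling by the factor $n^{2s/d-1}$. Absolute regularity keeps the exponent and replaces $n$ by $o(\log n)$.

\subsection{Schoenberg kernels on spheres}

Let $d\ge2$, and let $P_l$ be the Gegenbauer polynomial of degree $l$ for $\Sphere^d$, normalized by $P_l(1)=1$. Summable coefficients $b_l>0$ give a characteristic kernel $\sum_lb_lP_l(x^Ty)$ \citep[Section~5.2]{you}. The kernel $k_\rho$ has $b_l=\rho^l$ with $0<\rho<1$.

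\begin{theorem}[Ceiling for geometric coefficients]
\label{thm:sphere}
Let $k=k_\rho$ on $\Sphere^d$, and let $\Pi$ have a bounded density.
\begin{enumerate}
\item[(i)] Every absolutely regular sampler has $\ESS\le n\exp[o\{(\log n)^{1/(d+2)}\}]$.
\item[(ii)] For every $a_n\to0$, some absolutely regular sampler has $\ESS/n\to\infty$ and
\[
\ESS\ge n\exp\{a_n(\log n)^{1/(d+2)}\}\quad\text{for infinitely many $n$}.
\]
\end{enumerate}
\end{theorem}

\subsection{Arbitrary characteristic kernels}

Smoother kernels allow larger gains, but there is a common limit.

\begin{theorem}[Universal ceiling]
\label{thm:universal}
\leavevmode
\begin{enumerate}
\item[(i)] If $k$ is characteristic and $\Pi$ is nonatomic, every absolutely regular sampler has
\[
\ESS\le n\exp\{o(\sqrt{\log n})\}.
\]
\item[(ii)] For every $a_n\to0$, there are a characteristic Schoenberg kernel on $\Sphere^2$ and an absolutely regular sampler for the uniform law such that $\ESS\ge n\exp(a_n\sqrt{\log n})$ for infinitely many $n$.
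\end{enumerate}
\end{theorem}

\section{Discussion}
\label{sec:discussion}

A superlinear kernel ESS is compatible with a characteristic kernel, an exact target marginal and absolute regularity. A better power of $n$ is not. If a stationary sampler for a nonatomic target has $R_n\le n^{-1-\epsilon}$ infinitely often under a characteristic kernel, then its coefficients $\beta(m)$ do not tend to zero. Any stationary herding or quasi-Monte Carlo scheme with such a rate must retain information about its arbitrarily remote past.

The examples establish sharpness and are not proposed as algorithms. We do not claim that they are Markov chains or that they have summable mixing coefficients. The ceilings are asymptotic, and their constants depend on the sampler. We have also not determined the best ceiling under a prescribed slow rate such as $\beta(m)=O\{(\log m)^{-a}\}$. That would require a sharper form of the summable errors in Lemma~\ref{lem:weights} below.

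\appendix

\section{Proof of the variance floor}

In this appendix $c$ and $C$ are positive absolute constants whose values may vary. For finite measures write $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. Expanding the square and using the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:hell}
|\mu(F)-\nu(F)|\le2H\,\nu(F^2)^{1/2}+H^2\quad(|F|\le1),\qquad
\mu(F)\le2\nu(F)+2H^2\quad(0\le F\le1).
\end{equation}
For nonnegative random variables put $\dH^2(u,v)=\E(\sqrt u-\sqrt v)^2$. This is jointly convex, so it does not increase under averaging or conditional expectation.

Let $X'$ be an independent copy of $X$, and set
\[
Z_t=(X_t,X_t'),\qquad Y_t=\tilde f(X_t)-\tilde f(X_t').
\]
We take $D_0\ge1$, so $\E|Y_t|^2\le8$. Fix $m$ with $\beta(m)\le10^{-4}$. The \emph{past} and \emph{future} of a time $r$ are $(Z_{r+u})_{u\le0}$ and $(Z_{r+u})_{u\ge m}$. Their laws are $\mu^-$ and $\mu^+$, and their joint law $\mu$ is within $2\cdot10^{-4}$ of $\mu^-\otimes\mu^+$ in total variation.

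\subsection{Decoupling weights}

\begin{lemma}[A symmetric component]
\label{lem:cut}
There are sets $E^-$ of pasts and $E^+$ of futures, and a function $0\le g\le\mathbf 1_{E^-\times E^+}$, with the following properties. The measure $g\,(\mu^-\otimes\mu^+)$ is at most $\mu$ and has mass at least $0.9$. It is unchanged when $X$ and $X'$ are exchanged in the past alone or in the future alone. Let $u$ and $v$ be $[0,1]$-valued functions of the past and the future, with means at least $0.9$. Then
\begin{equation}
\label{eq:rows}
\int gv\,d\mu^+\ge0.8\ \text{ on }E^-,\qquad \int gu\,d\mu^-\ge0.8\ \text{ on }E^+,
\end{equation}
and, for bounded functions $F$ of the past and $G$ of the future,
\begin{equation}
\label{eq:compare}
\iint_{E^-\times E^+}uv(F-G)^2\,d\mu^-d\mu^+\le18\iint guv(F-G)^2\,d\mu^-d\mu^+ .
\end{equation}
\end{lemma}

\begin{proof}
Let $g_0$ be the density of $\mu\wedge(\mu^-\otimes\mu^+)$ with respect to the product measure. Let $g_1$ be its minimum over the four possible exchanges, so that $\iint(1-g_1)\le8\cdot10^{-4}$. Define $E^-=\{\int g_1d\mu^+\ge0.95\}$, define $E^+$ likewise, and put $g=g_1\mathbf 1_{E^-\times E^+}$. By Markov's inequality, each of the two sets has probability at least $0.984$. The total integral of $g$, and its integral over each section through a point of $E^\pm$, are therefore at least $0.9$. This gives \eqref{eq:rows}.

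For $x\in E^-$ and $y\in E^+$, the weight $g(x,y')v(y')g(x',y')u(x')g(x',y)$ has integral at least $1/2$ over $(x',y')$. Integrate against it the inequality
\[
\{F(x)-G(y)\}^2\le3\big[\{F(x)-G(y')\}^2+\{F(x')-G(y')\}^2+\{F(x')-G(y)\}^2\big].
\]
Then integrate against $u(x)v(y)$. Each of the three terms contributes at most the integral on the right of \eqref{eq:compare}.
\end{proof}

Let $h_r\in[0,1]$ be the density of $g\,(\mu^-\otimes\mu^+)$ with respect to $\mu$, evaluated at the past and future of $r$. Its local versions are
\[
w_t^{(j)}=\E(h_t\mid Z_u:|u-t|\le2^{j-1}).
\]
They have mean at least $0.9$ and are invariant under exchanging $X$ and $X'$. When $j$ is fixed, write
\[
N=2^j,\qquad w_t=w_t^{(j)},\qquad I_i=\{iN,\ldots,(i+1)N-1\},\qquad b_i=\frac1N\sum_{t\in I_i}w_t .
\]
We consider only levels with $N\ge2m$. The next lemma is an entropy decrement argument in the spirit of \citet{tao}.

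\begin{lemma}[Summable errors]
\label{lem:weights}
There are numbers $\bar b_j\in[1/2,1]$ and a summable sequence $\delta_j\ge m2^{-j/4}$, depending only on the process, such that
\begin{align}
\dH^2(w_0^{(j)},w_0^{(j+a)})&\le\delta_j\qquad(0\le a\le5),\label{eq:local}\\
\E\big\{w_t\big(\sqrt{b_i}-\bar b_j^{1/2}\big)^2\big\}&\le\delta_j\qquad(t\in I_{i'},\ |i-i'|\le7).\label{eq:even}
\end{align}
\end{lemma}

\begin{proof}
The function $\Phi(x)=x\log x$ is bounded on $[0,1]$ and satisfies
\[
\Phi(y)-\Phi(x)-\Phi'(x)(y-x)\ge(\sqrt y-\sqrt x)^2 .
\]
Since $w_0^{(j)}$ is a martingale, $\dH^2(w_0^{(j)},w_0^{(j+1)})\le\E\Phi(w_0^{(j+1)})-\E\Phi(w_0^{(j)})$. The right side telescopes, so the left side of \eqref{eq:local} is summable.

Let $B_i^{(j)}=N^{-1}\sum_{t\in I_i}h_t$. Then $B_0^{(j+1)}=(B_0^{(j)}+B_1^{(j)})/2$, and stationarity gives
\[
\tfrac14\dH^2(B_0^{(j)},B_1^{(j)})\le\E\Phi(B_0^{(j)})-\E\Phi(B_0^{(j+1)}).
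\]
This also telescopes. Let $\mathcal G=\sigma(Z_u:-N\le u\le3N)$. For $t\in I_0\cup I_1$, convexity gives $\dH\{\E(h_t\mid\mathcal G),w_t\}\le\dH(w_0^{(j+3)},w_0^{(j)})$. Hence
\[
\dH(b_0,b_1)\le\dH(B_0^{(j)},B_1^{(j)})+2\dH(w_0^{(j+3)},w_0^{(j)}),
\]
and $\Delta_j=\dH^2(b_0,b_1)$ is summable.

For $t\in I_0$, the variable $b_{-2}$ depends on the past of $t$ and $b_2$ on its future. Let $z_t\in[0.8,1]$ be the mean of $\sqrt{b_{-2}}$ given that this past lies in $E^-$. Jensen's inequality and \eqref{eq:compare} with $u=v=1$ give
\[
\E\{h_t(\sqrt{b_2}-z_t)^2\}\le C\dH^2(b_{-2},b_2)\le C\Delta_j .
\]
Since $\E(h_0h_t)\ge0.8$, it follows that $(z_t-z_0)^2\le C\Delta_j$. Thus $\E\{h_t(\sqrt{b_i}-z_0)^2\}\le C\Delta_j$ for $|i|\le7$. Here $h_t$ can be replaced by $w_t^{(j+5)}$ without changing the expectation, and then by $w_t$ using \eqref{eq:hell}. By stationarity, this gives a summable bound in \eqref{eq:even} with $\bar b_j=z_0^2$.
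\end{proof}

\subsection{Comparison of successive scales}

Put $U_{s,t}=(t-s)^{-1/2}\sum_{u=s+m}^tY_u$. For $2\le i\le7$, define finite measures on $\R^q$ by
\[
\nu_{j,i}^a(F)=N^{-3}\sum_{s\in I_0,\,t\in I_i}(t-s)\,\E\{w_s^{(j+a)}w_t^{(j+a)}F(U_{s,t})\}.
\]
Their masses lie in $[0.8i,i]$. Write $\langle F\rangle_{j,i}^a=\nu_{j,i}^a(F)/\nu_{j,i}^a(1)$. Halving the two blocks gives the identity
\begin{equation}
\label{eq:refine}
8\nu_{j,i}^a=\nu_{j-1,2i-1}^{a+1}+2\nu_{j-1,2i}^{a+1}+\nu_{j-1,2i+1}^{a+1}.
\end{equation}
Call $(j,i,a)$ a \emph{state} if $4\le i\le7$ and $0\le a\le2$. We measure spread with the bounded function $\psi_A(u)=1-\exp(-u^TAu)$ and the determinant of $A$, as is done for S-estimators of scatter \citep{davies}.

\begin{lemma}[One step]
\label{lem:step}
There are absolute constants $c_0,c_1\in(0,1/20]$ and $C_1\ge1$ with the following property. Let $(j,i,a)$ be a state, and suppose
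\[
0\prec A\preceq2^{j/2}I,\qquad\delta_j\le\eta\le c_0,\qquad0\le x\le c_0,\qquad\langle\psi_A\rangle_{j,i}^a\le\eta .
\]
Then there are $i'\in\{2,i-2\}$ and $0\prec A'\preceq A$ such that
\[
\log\frac{\det A}{\det A'}\le C_1\eta,\qquad
\langle\psi_{(1-x)A'}\rangle_{j,i'}^0\le(1-c_1x)\eta+C_1\delta_j .
\]
\end{lemma}

\begin{proof}
Replace $Y_t$ by $A^{1/2}Y_t$, and write $\psi=\psi_I$ and $\delta=\delta_j$.

\emph{Step 1: splitting a sum.}
Let $s<r<t$ satisfy $r-s>N$, $t-r>N$ and $t-s<8N$. Put
\[
U=U_{s,r},\quad V=U_{r,t},\quad W=U_{s,t},\quad\tau=\frac{r-s}{t-s}\in[\tfrac18,\tfrac78],\quad W_\pm=\sqrt\tau\,U\pm\sqrt{1-\tau}\,V .
\]
The sums $W$ and $W_+$ differ by $m-1$ terms, and $\psi$ is Lipschitz. Hence
\begin{equation}
\label{eq:gap}
\E|\psi(W)-\psi(W_+)|\le CmN^{-1/4}\le C\delta .
\end{equation}
The pair $(w_s,U)$ depends on the past of $r$, and $(w_t,V)$ on its future. By Lemma~\ref{lem:cut}, the pairs $(U,V)$ and $(U,-V)$ have the same distribution under the weight $w_sh_rw_t$.

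Write $|W_\pm|^2=y\pm z$, where $y=\tau|U|^2+(1-\tau)|V|^2$ and $|z|\le y$. Concavity of $1-e^{-y}$ gives $\psi(U)+\psi(V)\le16\max_\pm\psi(W_\pm)$. Therefore
\begin{equation}
\label{eq:crude}
\E[w_sh_rw_t\{\psi(U)+\psi(V)\}]\le C\,\E\{w_sw_t\psi(W)\}+C\delta .
\end{equation}
Let $\kappa=e^{-y}(\cosh z-1)$ and $\hat u=u/(1+|u|^2)^{1/2}$. We shall use three pointwise bounds:
\begin{align}
\tfrac12\{\psi(W_+)+\psi(W_-)\}&\ge\tau\psi(U)+(1-\tau)\psi(V)+c\{\psi(U)-\psi(V)\}^2-\kappa,\label{eq:p1}\\
\{\psi(W_+)-(1-e^{-y})\}^2&\le2\kappa,\label{eq:p2}\\
\kappa&\le C(\hat U^T\hat V)^2.\label{eq:p3}
\end{align}
The left side of \eqref{eq:p1} equals $1-e^{-y}-\kappa$. The bound follows from the refined arithmetic--geometric mean inequality
\[
\tau\alpha_1+(1-\tau)\alpha_2-\alpha_1^\tau\alpha_2^{1-\tau}\ge\min(\tau,1-\tau)(\sqrt{\alpha_1}-\sqrt{\alpha_2})^2
\]
with $\alpha_1=e^{-|U|^2}$ and $\alpha_2=e^{-|V|^2}$. The left side of \eqref{eq:p2} equals $2\kappa e^{-y-z}$. For \eqref{eq:p3}, the function $(\cosh z-1)/z^2$ increases in $|z|$, so $\kappa\le z^2(1-e^{-y})^2/(2y^2)\le2z^2/(1+y)^2$.

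\emph{Step 2: a measure with three marked times.}
Let $\pi$ be the finite measure given by
\[
\pi(F)=\bar b_j^{-1}N^{-4}\sum_{s\in I_0,\,r\in I_{i-2},\,t\in I_i}(t-s)\,\E(w_sh_rw_tF).
\]
Its mass lies between two absolute constants. Let $\pi_W$ be its image under $W$, and define
\[
\bar\nu(F)=\pi\{\tau F(U)+(1-\tau)F(V)\},\qquad\nu=\nu_{j,i-2}^0+\nu_{j,2}^0 .
\]
We claim that
\begin{equation}
\label{eq:close}
H^2(\pi_W,\nu_{j,i}^a)+H^2(\nu_{j,i}^0,\nu_{j,i}^a)+H^2(\bar\nu,\nu)\le C\delta .
\end{equation}
Replacing $h_r$ by $w_r^{(j+4)}$ does not change $\pi_W$ or $\bar\nu$. Replacing it further by $w_r$ costs at most $C\delta$ in $H^2$, by \eqref{eq:local}. Now sum over the index on which $W$, $U$ or $V$ does not depend. The result is $\nu_{j,i}^0$, $\nu_{j,i-2}^0$ or $\nu_{j,2}^0$, with the extra weight $b_{i-2}/\bar b_j$, $b_i/\bar b_j$ or $b_0/\bar b_j$, respectively. Removing that weight costs at most $C\delta$, by \eqref{eq:even}. Finally, \eqref{eq:local} compares $\nu_{j,i}^0$ with $\nu_{j,i}^a$.

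Set
\[
\theta=\bar\nu(\psi)/\bar\nu(1),\qquad Q=\bar\nu\{(\psi-\theta)^2\},\qquad K=\pi(\kappa).
\]
By \eqref{eq:hell} and \eqref{eq:close}, $\nu_{j,i}^0(\psi)\le C\eta$. Then \eqref{eq:crude} gives $\theta\le C\eta\le1/4$ if $c_0$ is small.

\emph{Step 3: concavity pays for the Hellinger error.}
We first show that
\begin{equation}
\label{eq:gain}
\pi[\{\psi(U)-\psi(V)\}^2]\ge cQ .
\end{equation}
For each triple, normalize $\mathbf 1_{E^-}w_s\mu^-$ and $\mathbf 1_{E^+}w_t\mu^+$ to probability measures on the past and future of $r$. Let $F(r-s)$ and $G(t-r)$ be the resulting means of $\psi(U)$ and $\psi(V)$. Regard $(s,r,t)$ as uniform on $I_0\times I_{i-2}\times I_i$.

The variables $r$ and $-s$ are independent and have the same law up to translation. Hence $\Var\E(F\mid r)=\Var\E(F\mid s)\le\frac12\Var F$, and similarly for $G$. As $F$ and $G$ are independent given $r$, their correlation is at most $1/2$ \citep[cf.][]{dks}. With $\theta'=\E G$, this gives
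\[
\E(F-G)^2\ge\tfrac12\E\{(F-\theta')^2+(G-\theta')^2\}.
\]
Add the average variances of $\psi(U)$ and $\psi(V)$ under the normalized measures. Using \eqref{eq:compare} on the left and $g\le\mathbf 1_{E^-\times E^+}$ on the right, we find that the left side of \eqref{eq:gain} is at least $c\bar\nu\{(\psi-\theta')^2\}\ge cQ$.

Symmetry and \eqref{eq:gap}, \eqref{eq:p1} and \eqref{eq:gain} now give $\pi_W(\psi-\theta)\ge cQ-K-C\delta$. The number $1-e^{-y}$ lies between $\psi(U)$ and $\psi(V)$, so \eqref{eq:p2} gives $\pi_W\{(\psi-\theta)^2\}\le C(Q+K+\delta)$. By \eqref{eq:hell} and \eqref{eq:close},
\[
\nu_{j,i}^a(\psi-\theta)\ge cQ-K-C\delta-C\sqrt{\delta(Q+K+\delta)} .
\]
Absorb the square root by Young's inequality and use $\langle\psi\rangle_{j,i}^a\le\eta$. This yields
\begin{equation}
\label{eq:theta}
\theta\le\eta-cQ+CK+C\delta .
\end{equation}

\emph{Step 4: the cross term.}
Using the future of time $0$, define the positive semidefinite matrix
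\[
B=\frac1N\sum_{N<l<3N}\int_{E^+}w_l\,\hat U_{0,l}\hat U_{0,l}^T\,d\mu^+ .
\]
Apply \eqref{eq:p3}, bound $g$ by $\mathbf 1_{E^-\times E^+}$, and integrate out the future and $t$. Restoring the weights by \eqref{eq:rows} gives
\begin{equation}
\label{eq:cross}
K\le C\pi(\hat U^TB\hat U)\le C\bar\nu(\hat u^TB\hat u).
\end{equation}
We also have $\tr B\le C\eta$. Indeed, each length in $[iN,(i+\frac12)N]$ occurs for at least $N/2$ pairs in $I_0\times I_i$. Since $\nu_{j,i}^0(\psi)\le C\eta$, one such length $t$ has $\E\{w_0w_t\psi(U_{0,t})\}\le C\eta$. For $N<l<3N$, apply \eqref{eq:crude} to the triple $(0,t-l,t)$. By \eqref{eq:rows} and $|\hat u|^2\le\psi(u)$, the $l$th summand of $B$ has trace at most $C\eta$.

\emph{Step 5: changing the matrix.}
Take $A'=I-\Lambda B$, where $\Lambda$ is an absolute constant chosen below. If $c_0$ is small in terms of $\Lambda$, then $A'\succeq I/2$ and $-\log\det A'\le C\Lambda\eta$. Put $\psi'=\psi_{(1-x)A'}$. Then
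\begin{align*}
\psi(u)-\psi'(u)&\ge e^{-|u|^2}\big(x|u|^2+\tfrac12\Lambda u^TBu\big)\\
&\ge x\psi(u)\{1-\psi(u)\}+c\Lambda\big(\hat u^TB\hat u-\|B\|\mathbf 1_{|u|>1}\big).
\end{align*}
Since $\theta\le1/4$, we have $\mathbf 1_{|u|>1}\le C(\psi-\theta)^2$. Together with \eqref{eq:cross}, this gives
\[
\bar\nu(\psi-\psi')\ge cx\theta+c\Lambda K-C(x+\Lambda\eta)Q .
\]
By \eqref{eq:hell} and \eqref{eq:close}, $\nu(\psi-\psi')\ge\frac12\bar\nu(\psi-\psi')-C\delta$ and $\nu(\psi-\theta)\le C\sqrt{\delta Q}+C\delta$. Therefore
\[
\frac{\nu(\psi')}{\nu(1)}\le(1-cx)\theta-c\Lambda K+C(x+\Lambda\eta)Q+C\sqrt{\delta Q}+C\delta .
\]
Insert \eqref{eq:theta}. The constants in these two inequalities do not depend on $\Lambda$ or $c_0$. Choose $\Lambda$ so that the total coefficient of $K$ is negative. Then choose $c_0$ so that the negative multiple of $Q$ in \eqref{eq:theta} absorbs both $C(x+\Lambda\eta)Q$ and, by Young's inequality, the square root. We obtain $\nu(\psi')/\nu(1)\le(1-cx)\eta+C\delta$. One of the two components of $\nu$ satisfies the same bound. In the original coordinates, the required matrix is $A^{1/2}A'A^{1/2}$.
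\end{proof}

\subsection{Descent to a fixed scale}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
\emph{Parameters.}
We may enlarge $C_1$ by an absolute factor. Put $\gamma=c_0c_1/2$ and
\[
\hat\delta_j=\frac{C_1}\gamma\sum_{l\ge j}(1-\gamma)^{(l-j)/2}\delta_l .
\]
This sequence is summable, and $\hat\delta_{j'}\ge(1-\gamma)\hat\delta_j$ for $j-2\le j'\le j$. Fix $j_0\ge12$ with $2^{j_0-2}\ge2m$ and $\sum_{j\ge j_0-2}\hat\delta_j\le c_0/2$. Let $l_0=2^{j_0+2}$ and $K_0=100l_0$.

Given $n\ge2^{j_0+3}$, choose $J$ with $2^{J+3}\le n<2^{J+4}$, and put
\[
\epsilon=\sum_{j=j_0}^J\hat\delta_j\sqrt{j/J},\qquad L=1+8C_1K_0\sqrt{\epsilon J/D}.
\]
Then $0<\epsilon\le1$, and $\epsilon\to0$ as $n\to\infty$ by dominated convergence. For $j_0-2\le j\le J$, define
\begin{gather*}
\eta_j=\min\{c_0/2,\sqrt{\epsilon D/j}\}+\hat\delta_j,\qquad x_j=c_0\hat\delta_j/\eta_j,\\
\sigma_j=\exp\Big(4\sum_{l=j_0}^jx_l\Big),\qquad L_j=\min(L,j/10).
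\end{gather*}
These choices give $\delta_j\le\eta_j\le c_0$, $x_j\le c_0$ and $16\eta_j\sigma_je^{L_j}\le e^{0.3j}\le2^{j/2}$. They also give
\begin{equation}
\label{eq:sigma}
\log\sigma_J\le4c_0\sum_{j=j_0}^J\hat\delta_j\Big(\frac2{c_0}+\sqrt{\frac j{\epsilon D}}\Big)\le1+\sqrt{\epsilon J/D}.
\end{equation}
Let $T_n=Y_1+\cdots+Y_n$. Then $\E|T_n|^2$ is twice the left side of \eqref{eq:floor}. By \eqref{eq:sigma}, it suffices to derive a contradiction from
\begin{equation}
\label{eq:contra}
\E|T_n|^2\le c_2\,n\,\sigma_J^{-1}e^{-L},
\end{equation}
where $c_2$ is a small absolute constant.

\emph{The top scale.}
We shall maintain a state $(j,i,a)$, a number $1\le\sigma\le\sigma_j$ and a matrix $A$ such that
\begin{equation}
\label{eq:invariant}
0\prec A\preceq e^{L_j}I,\qquad\langle\psi_{16\eta_j\sigma A}\rangle_{j,i}^a\le\eta_j .
\end{equation}
Let $3\cdot2^J<l<5\cdot2^J$. The sums of $Y_u$ over $(l-n,0]$ and over $[m,l]$ are orthogonal under the weight $h_0$, by symmetry. Hence $l\,\E(h_0|U_{0,l}|^2)\le2\E|T_n|^2+Cm^2$. Replacing $w_0^{(J)}$ by $h_0$ through \eqref{eq:hell} and \eqref{eq:local}, we get
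\[
\langle\psi_{\alpha I}\rangle_{J,4}^0\le C\alpha\,\E|T_n|^2/n+C\delta_J\qquad(0<\alpha\le2^{J/2}).
\]
For $C_1$ large and $c_2$ small, \eqref{eq:contra} thus gives \eqref{eq:invariant} in the state $(J,4,0)$, with $\sigma=\sigma_J$ and $A=e^{L_J}I$.

\emph{The descent.}
While $j\ge j_0$, apply Lemma~\ref{lem:step} to the matrix $16\eta_j\sigma A$, with $\eta=\eta_j$ and $x=x_j$. Replace $\sigma$ by $(1-x_j)\sigma$, and replace $A$ by the correspondingly smaller matrix. The mean is now at most $\eta_j-\gamma\hat\delta_j$. If $i'<4$, apply \eqref{eq:refine} once or twice, each time selecting a component whose mean is no larger. This leads to a state at a level $j'\in\{j,j-1,j-2\}$.

We have $\eta_j-\gamma\hat\delta_j\le\min(\eta_j,\eta_{j'})$. Replacing $\eta_j$ by $\eta_{j'}$ in the test function therefore leaves a mean of at most $\eta_{j'}$. This follows from monotonicity if $\eta_{j'}\le\eta_j$, and from $\psi_{\alpha A}\le\alpha\psi_A$ for $\alpha\ge1$ otherwise.

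The lemma is used at most twice at each level, and $(1-x_j)^2\sigma_j\ge\sigma_{j-1}$. On entering a lower level $j'$, we can thus reduce $\sigma$ to $\sigma_{j'}$ and truncate the eigenvalues of $A$ at $e^{L_{j'}}$. This restores \eqref{eq:invariant}.

To follow the eigenvalues $\alpha_1,\ldots,\alpha_q$ of $A$, consider
\[
\Psi=\sum_{l=1}^q\min\{1,(1-L_j^{-1}\log\alpha_l)_+\}.
\]
Initially $\Psi=0$. Lowering $j$ and truncating do not increase it. A use of Lemma~\ref{lem:step} increases no ordered eigenvalue, so it raises $\Psi$ by at most $C_1\eta_j/L_j$. When the descent stops,
\[
\Psi\le2C_1\sum_{j=j_0}^J\frac{\eta_j}{L_j}\le2C_1\Big(\frac{2\sqrt{\epsilon DJ}}L+30\sqrt D+1\Big)\le\frac D{K_0},
\]
provided $D_0\ge K_0$ is large in terms of $K_0$. Let $P$ project onto the eigenvectors of the final $A$ whose eigenvalues are at most one. Its rank is at most $D/K_0$.

\emph{The bottom scale.}
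The final state involves only lengths $2m\le l\le l_0$. Write $U=U_{0,l}$, and set
\[
S=\sum_{u=m}^lf(X_u),\qquad S'=\sum_{u=m}^lf(X_u'),\qquad U^\circ=(S-S')/\sqrt l .
\]
The features are unit vectors with nonnegative inner products, so $|S|^2+|S'|^2\ge l$. Therefore
\[
|(I-P)U|^2\ge\tfrac12-\xi,\qquad\xi=S^TS'/l+\tfrac12|PU^\circ|^2+|U-U^\circ|^2\ge0 .
\]
Since $f$ is $D$-spread, $|\int f\,d\Pi|^2\le1/D$ and $\int|Pf|^2d\Pi\le1/K_0$. It follows that
\[
\E\xi\le l_0(1/D+1/K_0+4/D_0)\le1/16 .
\]
Thus $U^TAU\ge1/4$ with probability at least $3/4$. The product of the two endpoint weights is at most one and has mean at least $0.8$. The mean in \eqref{eq:invariant} is therefore at least $\frac12(1-e^{-4\eta_j})>\eta_j$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
The map $a\mapsto a^T\tilde f$ has norm at most $B^{1/2}$. By the reproducing property, its adjoint sends $\sum_t\phi(X_t)$ to the centered sum in \eqref{eq:floor}. The left side of \eqref{eq:floor} is therefore at most $Bn^2R_n$.
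\end{proof}

\section{Proof of the construction theorem}

All $M$-valued processes here are stationary with marginal $\Pi$. Write $S_L=\sum_{t=1}^L\phi(X_t)$ and $V(l)=\sup_{L\ge l}LR_L$. A family of processes $\widetilde X$ \emph{approaches} $X$ if, for each fixed $l$, the law of $l$ consecutive terms converges to that of $X$ in total variation, and
\[
\limsup\widetilde\beta(l)\le\beta(l),\qquad\limsup\widetilde V(l)\le V(l).
\]

Cut each edge $\{t,t+1\}$ of $\mathbb Z$ independently with probability $p$. Fill the resulting blocks with independent copies of segments of $X$. We call the result a \emph{restarted} process.

\begin{lemma}[Restarting]
\label{lem:restart}
The restarted process approaches $X$ as $p\to0$. For fixed $p$, its mixing coefficients and the trace norms of its lag covariances decay exponentially. Its long-run covariance $\Gamma$, the sum of its lag covariances, satisfies $\Gamma\preceq(2/p)\Sigma$.
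\end{lemma}

\begin{proof}
Cuts between times $0$ and $l$ do not affect the separate laws of the past and the future. If such a cut occurs, the two are independent. If none occurs, they are obtained from the past and future of one copy of $X$ by independent randomizations. Thus $\widetilde\beta(l)\le(1-p)^l\beta(l)$. Similarly, the lag-$l$ covariance is multiplied by $(1-p)^{|l|}$. The covariance statements now follow from the Cauchy--Schwarz inequality.

The law of $l$ consecutive terms changes by at most $lp$. For $L\ge l$, the expected number of pieces of $[1,L]$ shorter than $l$ is at most $2pL$. Each contributes at most $\gamma_0l^2$ to the variance. Hence $\widetilde V(l)\le V(l)+2\gamma_0l^2p$.
\end{proof}

In the next two lemmas $X$ is a restarted process, and $K$ denotes constants depending only on $X$ and $k$. By Lemma~\ref{lem:restart}, the trace norm of $\Cov(S_L)-L\Gamma$ is at most $K$. The ordered eigenvalues $\mu_i$ of $\Gamma$ satisfy $\mu_i\le K\lambda_i$. Let $e_i$ be the eigenvectors, and define $Gz=\sum_{i\le D}\mu_i^{1/2}z_ie_i$ for $z\in\R^D$.

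\begin{lemma}[Gaussian coupling]
\label{lem:coupling}
For all $L,D\ge1$, one can couple $(X_1,\ldots,X_L)$ with $Z\sim N(0,I_D)$ so that
\[
\E\|S_L-\sqrt L\,GZ\|^2\le L\sum_{i>D}\mu_i+KDL^{7/8}.
\]
\end{lemma}

\begin{proof}
The component of $S_L$ orthogonal to $e_1,\ldots,e_D$ has variance at most $L\sum_{i>D}\mu_i+K$. For the other component, place in $[1,L]$ as many runs of length $\lfloor L^{1/4}\rfloor$ as possible, separated by $\lfloor L^{1/8}\rfloor$ indices. Let $r$ be their number. The $O(L^{7/8})$ unused indices contribute variance at most $KL^{7/8}$.

By the coupling lemma of \citet{berbee}, the run sums agree with independent copies outside an event of probability at most $r\beta(\lfloor L^{1/8}\rfloor)$. This contributes mean squared error at most $K$.

Theorem~1.1 of \citet{zhai} applies to a sum of $r$ independent, identically distributed centered vectors in $\R^D$ of norm at most $b$. It bounds the $W_2$ distance from this sum to the Gaussian with the same covariance by $5\sqrt D\,b(1+\log r)$. Here $b\le KL^{1/4}$, so the squared distance is at most $KDL^{7/8}$.

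That covariance differs from $L\operatorname{diag}(\mu_1,\ldots,\mu_D)$ by at most $KL^{7/8}$ in operator norm. Since $\|A^{1/2}-B^{1/2}\|^2\le\|A-B\|$ for positive semidefinite matrices, changing the covariance costs at most $KDL^{7/8}$. Gluing the couplings proves the lemma.
\end{proof}

\begin{lemma}[One stage]
\label{lem:stage}
Under the hypotheses of Theorem~\ref{thm:construction}, there are processes $\widetilde X$, indexed by $n$, which approach $X$ as $n\to\infty$ and satisfy $\widetilde V(n)\le Kv_n$.
\end{lemma}

\begin{proof}
\emph{The Gaussian sequence.}
Write $D=D_n$ and $x_i=x_{n,i}$. Let $\chi(\theta)$ equal one for $|\theta|\le n^{-2/3}$, equal zero for $n^{-1/3}\le|\theta|\le\pi$, and be linear in $\log|\theta|$ in between. Let $\zeta_t\in\R^D$ have independent centered stationary Gaussian coordinates, with spectral densities $(2\pi)^{-1}e^{-x_i\chi}$. Integrating against $|\sum_{t=1}^Le^{\mathrm it\theta}|^2\le\min(L^2,\pi^2/\theta^2)$ gives
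\begin{align}
1-Ln^{-1/3}\le L^{-1}\Var\sum_{t=1}^L\zeta_{t,i}&\le1&&(L\ge1),\label{eq:short}\\
L^{-1}\Var\sum_{t=1}^L\zeta_{t,i}&\le e^{-x_i}+\pi n^{-1/3}&&(L\ge n).\label{eq:long}
\end{align}
Integration by parts shows that the Fourier coefficients of $\chi$ satisfy
\[
|\hat\chi_l|=\frac3{\pi l\log n}\Big|\int_{n^{-2/3}}^{n^{-1/3}}\frac{\sin l\theta}\theta\,d\theta\Big|\le\frac{K\min(1,n/l)}{l\log n}.
\]
Hence $\sum_{l\ge1}l\hat\chi_l^2\le K/\log n$.

For real $u$ with $\sum_{l\ge1}l|\hat u_l|^2<\infty$, the strong Szeg\H{o} theorem states that the $L\times L$ Toeplitz matrix with symbol $e^u$ has log-determinant $L\hat u_0+\sum_{l\ge1}l|\hat u_l|^2+o(1)$ \citep[Ch.~6]{simon}. Apply it with lengths $L$ and $2L$, and let $L\to\infty$. The mutual information between $(\zeta_t)_{t\le0}$ and $(\zeta_t)_{t\ge1}$ is then
\[
\mathcal I_n=\frac12\sum_ix_i^2\sum_{l\ge1}l\hat\chi_l^2\longrightarrow0 .
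\]

\emph{The process.}
Independently of $\zeta$, cut each edge with probability $p=n^{-1/6}$. For each block $B$, set
\[
Z_B=|B|^{-1/2}\sum_{t\in B}\zeta_t+Z_B',
\]
where the $Z_B'$ are independent Gaussian vectors chosen to make $Z_B$ standard normal. By \eqref{eq:short}, their coordinate variances are at most $d_B=\min(1,|B|n^{-1/3})$. Fill the blocks conditionally independently, using the conditional law of the segment given $Z=Z_B$ in Lemma~\ref{lem:coupling}. The resulting process $\widetilde X$ is stationary. Given the cuts, each block has the law of a segment of $X$, so the marginal is $\Pi$.

Condition on the cuts. Let $\xi_B$ be finitely many centered, square-integrable, Hilbert-valued functions, each depending on $Z_B$ and the filling of $B$. Then
\begin{equation}
\label{eq:bessel}
\E\Big\|\sum_B\xi_B\Big\|^2\le\sum_B(1+d_B)\,\E\|\xi_B\|^2 .
\end{equation}
Indeed, the residuals $\xi_B-\E(\xi_B\mid Z_B)$ are orthogonal to each other and to all functions of the vectors $Z_B$. Expand the conditional expectations in Hermite polynomials. For each nonzero multi-index, the covariance matrix across blocks is an entrywise product of correlation matrices of the sequences $(Z_{B,i})_B$. Each factor is at most $\operatorname{diag}(1+d_B)$, because $e^{-x_i\chi}\le1$. By the Schur product theorem, entrywise multiplication by a correlation matrix preserves this bound. This proves \eqref{eq:bessel}.

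\emph{The new variance.}
Let $L\ge n$, and let $I$ be the union of the blocks meeting $[1,L]$. Replacing $[1,L]$ by $I$ changes the sum by at most $Kp^{-2}$ in mean square. With $\xi_B=\sum_{t\in B}\phi(\widetilde X_t)-|B|^{1/2}GZ_B$,
\[
\sum_{t\in I}\phi(\widetilde X_t)=G\sum_{t\in I}\zeta_t+G\sum_{B\subset I}|B|^{1/2}Z_B'+\sum_{B\subset I}\xi_B .
\]
The geometric block lengths give $\E\sum_{B\subset I}|B|^\alpha\le KLp^{1-\alpha}$ for $\alpha\in\{7/8,1,2\}$. Bound the first term by \eqref{eq:long} and the second by the definition of $d_B$. Bound the third by \eqref{eq:bessel} and Lemma~\ref{lem:coupling}. Since $D\le\log n$, we obtain
\[
\widetilde V(n)\le K\Big(\sum_i\mu_ie^{-x_i}+n^{-1/6}+Dn^{-1/48}\Big)\le Kv_n .
\]

\emph{Approach to $X$.}
Fix $l$. The law of $l$ consecutive terms changes by at most $lp$. Applying \eqref{eq:bessel} to the pieces of $[1,L]$, as in Lemma~\ref{lem:restart}, gives
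\[
\widetilde V(l)\le V(l)+2\gamma_0l^2p+Kp^{-1}n^{-1/3}=V(l)+o(1).
\]
For the mixing coefficient, condition on $[0,l]$ lying in a single block $B_0$. This changes the law by at most $lp$. Given the cuts, replace the portions of $\zeta$ before, within and after $B_0$ by independent portions with the same laws. The relative entropy of the original law with respect to the new one is at most $2\mathcal I_n$. By Pinsker's inequality, the change in total variation is at most $\mathcal I_n^{1/2}$.

In the modified process, $B_0$ is filled from a copy of $X$. That copy, the cuts and fillings to its left, and the cuts and fillings to its right are mutually independent. The joint law of the terms up to $0$ and from $l$ onward is therefore within $\beta(l)$ of the product of its marginals. Hence $\widetilde\beta(l)\le\beta(l)+3(lp+\mathcal I_n^{1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
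Let $\beta_0>0$ be the prescribed bound. Start with an independent sequence $X^0$, which is a restarted process. We build restarted processes $X^j$ and integers $n_j,m_j$ such that $X^j$ satisfies
\begin{equation}
\label{eq:stages}
\beta(1)<\beta_0,\qquad\beta(m_l)<1/l,\qquad V(n_l)<\omega_{n_l}v_{n_l}\qquad(1\le l\le j).
\end{equation}
Given $X^{j-1}$, apply Lemma~\ref{lem:stage} with $n=n_j>n_{j-1}$. Take $n_j$ so large that $\omega_{n_j}>K$ and the finitely many earlier strict inequalities persist. Restart the result with $p$ so small that all these inequalities still hold. This defines $X^j$, and Lemma~\ref{lem:restart} supplies $m_j$. We can also arrange that the law of $j$ consecutive terms changes by at most $2^{-j}$ in total variation.

The finite-dimensional laws then converge in total variation. By Kolmogorov's theorem, they define a stationary process with marginal $\Pi$. Each $R_n$ converges. Each $\beta(m)$ is a supremum over finite windows, and so is lower semicontinuous. The limit therefore satisfies the weak forms of \eqref{eq:stages} for every $l$. Since $\beta$ is nonincreasing, the limit is absolutely regular.
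\end{proof}

\section{Proofs of the kernel ceilings}

Constants may now depend on the kernel, the target and the sampler. In each part (ii), we are free to enlarge $a_n$ as long as $a_n\to0$. Every application of Theorem~\ref{thm:construction} below has $\omega_nv_n\to0$, which gives $\ESS/n\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:sobolev}]
(i) For small $r$, take a maximal $r$-separated set $\{z_i\}$. Fix a smooth cutoff $\chi\ge0$ equal to one on $[0,1]$ and zero on $[2,\infty)$. Put
\[
\chi_i=\chi\{d_g(\cdot,z_i)/r\},\qquad f_i=\chi_i\Big/\Big(\sum_l\chi_l^2\Big)^{1/2},
\]
where $d_g$ is geodesic distance. The supports have bounded overlap and volume $O(r^d)$, and derivatives of order $l$ are $O(r^{-l})$. Thus $\|a^Tf\|_{H^l}^2\le C_lr^{d-2l}|a|^2$ for integers $l\ge0$, and by interpolation for $l=s$.

The case $l=0$ shows that $f$ is $D$-spread with $D=cr^{-d}$. Corollary~\ref{cor:risk} with $\tilde f=f$ gives, for every $D$ at least some constant $D_1$,
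\[
nR_n\ge cD^{1-2s/d}\exp\big(-\varepsilon_n\sqrt{\log n/D}\big).
\]
Take $D=D_1+\varepsilon_n^2\log n=o(\log n)$.

(ii) Put $\alpha=2s/d-1$. We have $\langle\Sigma F,F\rangle_{\Hk}=\Var_\Pi F\le C\|F\|_{L^2}^2$. Weyl's law and the min--max principle give $\lambda_i\le Ci^{-1-\alpha}$. Assume $a_n\ge(\log n)^{-\alpha/2}$, and choose
\[
D_n=\lceil a_n^{1/(2\alpha)}\log n\rceil,\qquad x_{n,i}=(1+\alpha)\log(D_n/i)\quad(i\le D_n).
\]
Then $\sum_ix_{n,i}^2\le CD_n=o(\log n)$ and $v_n\le CD_n^{-\alpha}\le Ca_n^{-1/2}(\log n)^{-\alpha}$. Apply Theorem~\ref{thm:construction} with $\omega_n=a_n^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Use normalized surface measure. Let $N_l\asymp l^d$ be the dimension of the space of spherical polynomials of degree at most $l$.

(i) Let $e(x)$ list an orthonormal basis of that space, so that $|e(x)|^2=N_l$. Put $f(x)=e(x)\otimes e(x)/N_l$. Then $|f|=1$ and $f(x)^Tf(y)=\{e(x)^Te(y)\}^2/N_l^2\ge0$. The integral of this expression over $y$ is $1/N_l$. The Schur test gives $\int ff^T\preceq I/N_l$, so $f$ is $cN_l$-spread for $\Pi$.

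A polynomial $F$ of degree at most $2l$ satisfies $\|F\|_{\Hk}^2\le N_{2l}\rho^{-2l}\|F\|_{L^2}^2$, by the addition theorem. Corollary~\ref{cor:risk} applies with $B=C\rho^{-2l}$. For every $l$ at least some constant $l_1$, it gives
\[
nR_n\ge c\exp\big(-Cl-C\varepsilon_nl^{-d/2}\sqrt{\log n}\big).
\]
Take $l=\lceil l_1+(\varepsilon_n^2\log n)^{1/(d+2)}\rceil$.

(ii) For any Schoenberg kernel, projecting $k(x,\cdot)$ onto the polynomials of degree at most $l$ shows that
\begin{equation}
\label{eq:tail}
\sum_{i>N_l}\lambda_i\le\sum_{r>l}b_r .
\end{equation}
Assume $a_n(\log n)^{1/(d+2)}\to\infty$. Take $l=\lceil a_n^{1/2}(\log n)^{1/(d+2)}\rceil$, $D_n=N_l$, and $x_{n,i}=l$ for $i\le D_n$. Then $\sum_ix_{n,i}^2=O(l^{d+2})=o(\log n)$ and $v_n\le Ce^{-cl}$. Apply Theorem~\ref{thm:construction} with $\omega_n=e^{cl/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
(i) The space $\Hk+\R$ is dense in $L^2(\Pi)$ \citep{fbj}. Indeed, the positive and negative parts of a nonzero function orthogonal to it would give two distinct laws with the same mean embedding. Partition $M$ into $D=\lceil D_0\rceil$ sets of equal probability, and let $f$ be the vector of their indicators. Choose $\tilde f$ with coordinates in $\Hk+\R$ and $\int|\tilde f-f|^2d\Pi\le1/D_0$. Corollary~\ref{cor:risk} applies with $B$ and $D$ independent of $n$.

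(ii) Assume $a_n\ge(\log n)^{-1/4}$. Choose $l_n\to\infty$ so slowly that $D_n=N_{l_n}$ satisfies $a_n^2D_n\to0$. In particular, $D_n\le\log n$ for large $n$. For each $r$, only finitely many $n$ have $l_n<r$. We can therefore choose summable coefficients $b_r>0$ with $\sum_{r>l_n}b_r\le1/n$ for all $n$. The resulting kernel is characteristic.

Take $x_{n,i}=2a_n\sqrt{\log n}$ for $i\le D_n$. Then $\sum_ix_{n,i}^2=o(\log n)$, and \eqref{eq:tail} gives $v_n\le C\exp(-2a_n\sqrt{\log n})$. Apply Theorem~\ref{thm:construction} with $\omega_n=\exp(a_n\sqrt{\log n}/2)$.
\end{proof}

\end{document}
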